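\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clip}{clip}

\title{A shooting algorithm for the sum of a pseudo-monotone\\ and a maximally monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding a zero of $A+B+C$, where $A$ is Lipschitz and pseudo-monotone, $B$ is Lipschitz and monotone, and $C$ is maximally monotone with bounded domain. No operator has to be a gradient and nothing is assumed about the sum, which may have a single, repelling zero. We design a deterministic splitting algorithm that reaches residual $\epsilon$ with a number of operator and resolvent evaluations independent of the dimension. This number is polynomial in $1/\epsilon$ whenever the modulus of pseudo-monotonicity of $A$ is of power type, as it is for gradients of fractional objectives, uniformly pseudo-monotone operators and semialgebraic operators. Two lower bounds delimit this class. If $B$ is also only pseudo-monotone, or if $A$ is only quasi-monotone, every deterministic algorithm needs a number of evaluations exponential in a power of $1/\epsilon$.
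\end{abstract}

\section{Introduction}
Let $\HH$ be a Euclidean space, with scalar product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We study the problem
\begin{equation}\label{prob}
\text{find } \bar z\in\HH \text{ such that } 0\in A\bar z+B\bar z+C\bar z,
\end{equation}
where $A$ is pseudo-monotone, $B$ is monotone and $C$ is maximally monotone (see Assumption~\ref{ass}). Typically, $A$ comes from a fractional cost or a demand map, while $B+C$ describes constraints, nonsmooth terms and interactions between players. The difficulty is that pseudo-monotonicity is not preserved by addition, even of a constant vector or of a multiple of the identity.

\medskip\noindent\textit{Previous work.}
Tseng's forward-backward-forward (FBF) algorithm \cite{Tse} solves \eqref{prob} in the monotone case. Chorobura, Necoara and Pesquet \cite{CNP}, whose paper is our starting point, give adaptive stepsizes for FBF and reach residual $\epsilon$ in $\OO(\epsilon^{-2})$ iterations for Lipschitz data, provided that \emph{the sum} $A+B+C$ is pseudo-monotone. This hypothesis cannot in general be checked term by term. In the applications of \cite{CNP}, either all three operators are monotone, or $B=0$ and $C$ is a normal cone. The latter case is the classical pseudo-monotone variational inequality \cite{BCV,DL,TYY}.

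These analyses rest on the Minty condition: some point $\bar z$ satisfies $\ip{u}{x-\bar z}\ge0$ for all $(x,u)$ in the graph of the sum. So do the recent ellipsoid methods \cite{AFSZ,SFJ}. Weak Minty conditions \cite{Pet} tolerate a limited violation. Other splitting methods require semimonotone operators with compatible parameters \cite{ADT}, or monotonicity relative to an auxiliary linear operator \cite{LMT}. Our hypotheses impose none of these conditions. Without any structure, finding an approximate zero takes exponentially many evaluations \cite{HPV}, even for min-max problems \cite{BCCH}. We know of no earlier polynomial bound for \eqref{prob} with a general monotone part.

\medskip\noindent\textit{Contributions.}
We show that a condition on the sum is not needed for tractability.

\smallskip\noindent(i) \textit{Mathematical modelling:} Each of our hypotheses concerns one operator. The complexity is expressed through a modulus $\omega$ that every continuous pseudo-monotone operator has on a compact set.

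\smallskip\noindent(ii) \textit{Algorithm:} We attach a scalar weight to $A$ and update it along a forward-backward iteration, so that the weighted residual contracts at every step. The final weight is then steered to the correct value by bisection on the initial one.

\smallskip\noindent(iii) \textit{Convergence analysis:} The number of evaluations is independent of the dimension, and polynomial in $1/\epsilon$ when $\omega$ is a power function (Theorem~\ref{th:main}). The degree is large: this is a tractability result, and we make no claim of practical speed.

\smallskip\noindent(iv) \textit{Lower bounds:} With two pseudo-monotone terms the problem is exponentially hard, even if both are bounded away from zero (Theorem~\ref{th:two}). The same holds with one quasi-monotone term (Theorem~\ref{th:quasi}).

\smallskip
Several ingredients are classical. Searching over a weight goes back to Negishi \cite{Neg} and Dinkelbach \cite{Din}, and bisection is combined with partial monotonicity in the plane in \cite{HLS}. Our weight update imitates the convexification $f\mapsto e^{cf}$ \cite{ADSZ}, with $f$ replaced by a line integral along the iterates. Lemma~\ref{lem:rank} is a finite-difference form of the Jacobian criterion in \cite{KSC}, and our preprocessing uses Polyak's switching scheme \cite{Pol}. The lower bounds use polynomial fingerprints \cite{KN} and a resisting oracle \cite{NY}.

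\section{Background}
We write $\BB$ for the closed unit ball, and $\proj_X$, $\NC_X$, $d_X$ for the projection onto, the normal cone to, and the distance to a closed convex set $X$. If $C$ is maximally monotone and $\mu>0$, the resolvent $J_{\mu C}=(\mathrm{Id}+\mu C)^{-1}$ is defined on $\HH$. The map $x\mapsto(x-J_{\mu C}x)/\mu$ is monotone and $1/\mu$-Lipschitz, and its value at $x$ lies in $C(J_{\mu C}x)$ \cite{BC}. By Brouwer's theorem, $F+\NC_X$ has a zero whenever $X$ is nonempty, compact and convex and $F$ is continuous on $X$.

\begin{definition}
An operator $A\colon U\to\HH$ is \emph{pseudo-monotone} if, for all $x,y\in U$,
\[
\ip{Ax}{y-x}\ge0\quad\Longrightarrow\quad\ip{Ay}{y-x}\ge0 .
\]
It is \emph{quasi-monotone} if the conclusion is required only when $\ip{Ax}{y-x}>0$.
\end{definition}

Multiplying a pseudo-monotone operator by a positive function keeps it pseudo-monotone. Multiplying it by a nonnegative function gives a quasi-monotone operator. The next lemma says that monotonicity can fail only through the component of a displacement along the operator itself.

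\begin{lemma}\label{lem:rank}
Let $a\colon U\to\HH$ be pseudo-monotone and $\kappa$-Lipschitz. If $x+\|v\|\BB\subset U$ and $\|a(x)\|=1$, then
\[
\ip{a(x+v)-a(x)}{v}\ge-2\kappa\,|\ip{a(x)}{v}|\,\|v\| .
\]
\end{lemma}
\begin{proof}
Write $v=h+\sigma a(x)$ with $h\perp a(x)$. The left-hand side equals
\[
\ip{a(x+h)}{h}+\ip{a(x+v)-a(x+h)}{h}+\sigma\ip{a(x+v)-a(x)}{a(x)} .
\]
The first term is nonnegative by pseudo-monotonicity. Each of the others is at least $-\kappa|\sigma|\|v\|$.
\end{proof}

\section{Assumptions and examples}
\begin{assumption}\label{ass}
A nonempty compact convex set $D\subset\BB$ and $\rho\in\,]0,1]$ are given, and $U=D+\rho\BB$.
\begin{enumerate}[i)]
\item $C$ is maximally monotone and $\dom C\subset D$.
\item $A,B\colon U\to\HH$ are $1$-Lipschitz and bounded in norm by $1$.
\item $A$ is pseudo-monotone.
\item $B$ is monotone.
\end{enumerate}
\end{assumption}

An \emph{$\epsilon$-solution} is a point $z\in\dom C$ with $\dist(0,Az+Bz+Cz)\le\epsilon$. A \emph{call} is one exact evaluation of $A$, of $B$, or of a resolvent of $C$. The unit constants are a normalization. For radius $R$, Lipschitz constant $L$ and norm bound $LR$, replace each operator $F$ by $F(R\,\cdot)/(LR)$ and $\epsilon$ by $\epsilon/(LR)$. Note that $U\subset2\BB$ has diameter at most $4$.

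\begin{definition}
A \emph{modulus} of $A$ is a function $\omega$ on $]0,1]$ such that $0<\omega(t)\le t$ and
\begin{equation}\label{modulus}
(\forall x,y\in U)\qquad \ip{Ay}{x-y}\ge t\quad\Longrightarrow\quad\|Ax\|\ge\omega(t).
\end{equation}
\end{definition}

A modulus always exists under Assumption~\ref{ass}. Indeed, the pairs $(x,y)$ satisfying the premise form a compact set, and pseudo-monotonicity excludes $Ax=0$ on it. We suppose that a modulus is known.

\begin{example}[Moduli of power type]\label{ex:mod}
In each case below, $\omega(t)=ct^r$ is a modulus for some $c\in\,]0,1]$ and $r\ge1$.

a) Let $Ax=\ell(x)Gx$, with $G$ monotone and $1\le\ell\le\chi$. The premise of \eqref{modulus} gives $\ip{Ax}{x-y}\ge t/\chi$, so $\omega(t)=t/(4\chi)$.

b) Let $A=\nabla f$ and $f=g/h$, where $g\ge0$ is convex, $h$ is concave, both are differentiable, and $1\le h\le\chi$. Convexity of $g-f(y)h$ yields $h(x)(f(x)-f(y))\ge h(y)\ip{Ay}{x-y}$. Using this inequality twice, the premise gives $f(x)-f(y)\ge t/\chi$ and then $\ip{Ax}{x-y}\ge t/\chi^2$. Hence $\omega(t)=t/(4\chi^2)$.

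c) Let $A$ be uniformly pseudo-monotone, in the sense that $\ip{Ay}{x-y}\ge0$ implies $\ip{Ax}{x-y}\ge c\|x-y\|^{r+1}$. The premise forces $\|x-y\|\ge t$, so $\omega(t)=ct^r$.

d) Let $A$ and $D$ be semialgebraic. Then $x\mapsto\max_{y\in U}\ip{Ay}{x-y}$ is continuous, semialgebraic, and zero wherever $A$ is zero. The claim is the \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, with $c$ and $r$ depending on $A$.
\end{example}

\begin{example}[Games with a shared ratio]
Suppose that player $i$ minimizes $f(x)+c_i(x)$ over $x_i\in D_i$, where $f$ is a common cost as in Example~\ref{ex:mod}.b) and the private costs $c_i$ form a monotone game. The first-order Nash conditions are \eqref{prob}, with $A=\nabla f$, $B=(\nabla_{x_i}c_i)_i$ and $C$ the normal cone to $\prod_iD_i$.
\end{example}

\begin{example}[A repelling solution]
In $\RR^2$, let $Ax=(3-x_1,0)$, $Bx=(x_2-3,-x_1)$ and $C=\NC_\BB$. After division by $5$, Assumption~\ref{ass} holds with $U=2\BB$. The linear map $Q=A+B$ has eigenvalues $e^{\pm2\pi i/3}$. As none is real, $0$ is the only solution of \eqref{prob}. The Minty condition fails, since $\ip{Qx}{x}=-x_1^2$. Near $0$, an FBF step with stepsize $\gamma>0$ is $\mathrm{Id}-\gamma Q+\gamma^2Q^2$. In an eigenbasis of $Q$ it multiplies squared norms by $1+\gamma+\gamma^3+\gamma^4$. Thus no bounded stepsize rule makes FBF converge to the solution, unless an iterate hits it exactly.
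\end{example}

\section{A forward-backward algorithm with shooting}
Throughout this section, Assumption~\ref{ass} holds and $\epsilon\in\,]0,\rho]$.

\subsection{Investigated algorithm}
We fix the parameters
\begin{equation}\label{param}
\begin{gathered}
\mu=\frac{\epsilon}{10},\quad K=\frac4\mu,\quad \tau=2^{-14}\mu^7,\quad \eta=\omega(\tau),\quad \phi=\frac{\eta^2}{8},\quad \alpha=\omega(\phi),\\
\kappa=\frac1\alpha,\quad \beta=\frac{\mu}{4K},\quad \gamma=\frac{\beta}{40\kappa^2},\quad q=\frac{\beta\gamma}{4},\quad N=\Big\lceil\frac1q\log\frac{4K}{\tau}\Big\rceil,
\end{gathered}
\end{equation}
and define on $U$
\[
Mx=Bx+\mu x+\frac{x-J_{\mu C}x}{\mu},\qquad T=\frac MK,\qquad a(x)=\frac{Ax}{\max\{\|Ax\|,\alpha\}} .
\]
The operator $M$ is $\mu$-strongly monotone, $K$-Lipschitz and bounded by $K$. Hence $T$ is $2\beta$-strongly monotone, $1$-Lipschitz and bounded by $1$. The operator $a=\proj_\BB\circ(A/\alpha)$ is pseudo-monotone and $\kappa$-Lipschitz. We also set
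\[
h_0(x)=d_D(x)+\frac\mu2\|x\|^2-6\mu,\qquad X_0=\{x\in\HH\mid h_0(x)\le0\}.
\]
Then $D+4\mu\BB\subset X_0\subset D+6\mu\BB$, and therefore $X_0+4\mu\BB\subset U$.

The algorithm first finds a convex set $X\subset X_0$ on which $\|Ax\|\ge\alpha$. It then solves $0\in\lambda a(x)+Tx+\NC_X(x)$, treating $\lambda$ as an additional unknown. This inclusion reads $0\in Ax+Mx+\NC_X(x)$ when $K\lambda=\|Ax\|$, and that last scalar equation is solved by shooting.

\begin{center}\fbox{\parbox{0.92\textwidth}{\small
\textbf{Shooting Forward-Backward Algorithm (SFB):}
\begin{enumerate}
\item Compute $X$ by the Cutting Procedure of Section~\ref{sec:cut}.
\item Compute $x_0\in X$ with $\dist(0,a(x_0)+\NC_X(x_0))\le q/2$ by the FBF iteration \eqref{fbf}.
\item For $s\in\RR$, define $\varphi(s)$ as follows. Set $\lambda_0=e^s$ and, for $k=0,\dots,N-1$:
\begin{itemize}
\item[(a)] $x_{k+1}=\proj_X\Big(x_k-\dfrac{\gamma}{1+\lambda_k}\big(\lambda_ka(x_k)+Tx_k\big)\Big)$,
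\item[(b)] $\lambda_{k+1}=\lambda_k\Big(1+\dfrac{\ip{a(x_k)}{x_{k+1}-x_k}}{2\gamma}\Big)$.
\end{itemize}
Then $\varphi(s)=\log\big(K\lambda_N/\|Ax_N\|\big)$.
\item Apply bisection to $\varphi$ between $s_-=\log(2^{-N}\alpha/K)$ and $s_+=\log(2/q)$, until $|\varphi(s)|\le\tau/4$. Return $J_{\mu C}x_N$ for this $s$.
\end{enumerate}}}\end{center}

Projections onto $X_0$ and $X$ involve only known convex sets and use no calls. If $D=\BB$, these sets are a ball and an intersection of at most two balls, so each call is accompanied by $\OO(\dim\HH)$ arithmetic operations.

We first relate the smoothed problem to \eqref{prob}.

\begin{lemma}\label{lem:smooth}
Let $x\in X_0$, $u\in\BB$ and $\nu\in\NC_{X_0}(x)$ satisfy $\|u+Mx+\nu\|\le\mu$. Then $\nu=0$ and $h_0(x)<0$. If $u=Ax$, then $J_{\mu C}x$ is an $\epsilon$-solution.
\end{lemma}
\begin{proof}
Let $p=J_{\mu C}x\in D$ and $c=(x-p)/\mu\in Cp$. The hypothesis gives $\|c+\nu\|\le2+3\mu\le3$. Suppose that $\nu\ne0$ and let $e=\nu/\|\nu\|$. Since $p+4\mu e\in X_0$, we have $\ip{e}{x-p}\ge4\mu$. Hence $\ip{e}{c+\nu}\ge4$, a contradiction. Thus $\nu=0$, $\|x-p\|\le3\mu$ and $h_0(x)\le-\mu$. If $u=Ax$, then $\|Ap+Bp+c\|\le\|Ax+Bx+c\|+6\mu\le9\mu\le\epsilon$.
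\end{proof}

Let $x_M$ be a zero of $M+\NC_{X_0}$. Lemma~\ref{lem:smooth} with $u=0$ gives $Mx_M=0$ and $h_0(x_M)<0$.

\subsection{Choice of the working set}\label{sec:cut}
One quadratic constraint suffices to remove all points where $A$ is very small, without creating false solutions on the new boundary.

\begin{center}\fbox{\parbox{0.92\textwidth}{\small
\textbf{Cutting Procedure:}
\begin{enumerate}
\item Choose $z_0\in X_0$. Set $I=\varnothing$ and $N_0=\lceil(4K/\phi)^2\rceil$.
\item For $k=0,\dots,N_0-1$:
\begin{itemize}
\item[(a)] If $\|Az_k+Mz_k\|\le\mu$, terminate SFB and return $J_{\mu C}z_k$.
\item[(b)] If $\|Az_k\|<\eta$, add $k$ to $I$ and set $g_k=Mz_k$.\\ Otherwise set $y_k=z_k-\frac\eta2Az_k/\|Az_k\|$ and $g_k=Ay_k$.
\item[(c)] $z_{k+1}=\proj_{X_0}(z_k-\phi K^{-2}g_k)$.
\end{itemize}
\item If $I=\varnothing$, set $X=X_0$. Otherwise set $X=\{x\in X_0\mid h_1(x)\le0\}$, where
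\[
h_1(x)=2\phi+\frac1{|I|}\sum_{k\in I}\Big(\ip{Mz_k}{x-z_k}+\frac\mu2\|x-z_k\|^2\Big).
\]
\end{enumerate}}}\end{center}

A point returned in Step 2.(a) is an $\epsilon$-solution by Lemma~\ref{lem:smooth}. From now on, we suppose that this early termination does not occur.

\begin{lemma}\label{lem:cut}
The set $X$ is nonempty, compact and convex. For every $x\in X$, the following hold:
\begin{enumerate}[i)]
\item $\|Ax\|\ge\alpha$, so that $\|a(x)\|=1$;
\item $\ip{\nu}{x-y}\ge\beta\|\nu\|\|x-y\|^2$ for all $\nu\in\NC_X(x)$ and $y\in X$;
\item if $\dist(0,Ax+Mx+\NC_X(x))\le\tau$, then $J_{\mu C}x$ is an $\epsilon$-solution.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\in I$ we have $\|Mz_k\|\ge\mu-\eta\ge\mu/2$. When $I\neq\varnothing$, Lipschitz continuity and strong monotonicity of $M$ therefore give
\begin{equation}\label{slater}
(\forall k\in I)\quad\|z_k-x_M\|\ge\mu^2/8,\qquad h_1(x_M)\le2\phi-2^{-7}\mu^5\le-2^{-8}\mu^5 .
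\end{equation}
Let $h=\max\{h_0,h_1\}$, or $h=h_0$ if $I=\varnothing$. Then $X=\{h\le0\}$ and $h(x_M)<0$. This proves the first assertion and Slater's condition.

i) Since $\|g_k\|\le K$, Step 2.(c) gives
\[
\|z_{k+1}-x\|^2\le\|z_k-x\|^2-2\phi K^{-2}\ip{g_k}{z_k-x}+\phi^2K^{-2}.
\]
Summing, $\sum_k\ip{g_k}{z_k-x}\le8K^2/\phi+N_0\phi/2\le N_0\phi$. For $k\notin I$ we have $\ip{Ay_k}{z_k-y_k}\ge\frac\eta2(\eta-\frac\eta2)=2\phi$. Consequently,
\[
\sum_{k\in I}\big(\ip{Mz_k}{z_k-x}-\phi\big)\le\sum_{k\notin I}\big(\ip{Ay_k}{x-y_k}-\phi\big).
\]
If $I\ne\varnothing$, the left-hand side is at least $|I|\phi>0$, because $h_1(x)\le0$. If $I=\varnothing$, it is zero and the right-hand side has $N_0\ge1$ terms. In both cases $\ip{Ay_k}{x-y_k}\ge\phi$ for some $k\notin I$, and \eqref{modulus} applies.

ii) The function $h$ is $\mu$-strongly convex, and its subgradients on $X_0$ have norm at most $2K$. If $\nu\ne0$, Slater's condition shows that $h(x)=0$ and that $\nu$ is a positive multiple of some $g\in\partial h(x)$. The claim follows from $\ip{g}{x-y}\ge\frac\mu2\|x-y\|^2\ge\beta\|g\|\|x-y\|^2$.

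iii) If $I=\varnothing$, apply Lemma~\ref{lem:smooth}. Otherwise, by Slater's condition, there are $\nu\in\NC_{X_0}(x)$ and $t\ge0$ with $th_1(x)=0$ such that
\[
e=Ax+Mx+\nu+t\nabla h_1(x)\quad\text{satisfies}\quad\|e\|\le\tau .
\]
By Lemma~\ref{lem:smooth} it suffices to prove that $t=0$. Suppose that $t>0$, so that $h_1(x)=0$. Taking the scalar product of $e$ with $x-x_M$ and using \eqref{slater}, we get
\[
\mu\|x-x_M\|^2+2^{-8}\mu^5t\le(\|Ax\|+\tau)\|x-x_M\|\le8 .
\]
Hence $t\le2^{11}\mu^{-5}$ and, for $k\in I$, $\mu\|x-x_M\|\le\|Ax\|+\tau\le\|x-z_k\|+2\tau$. Together with \eqref{slater}, this gives $\mu^3/8\le2\|x-z_k\|+2\tau$, so $\|x-z_k\|\ge\mu^3/32$.

Let $\tilde z\in X_0$ be the mean of $(z_k)_{k\in I}$. We bound the four terms of $\ip{e}{x-\tilde z}$ from below. As $\|Az_k\|<\omega(\tau)$ for $k\in I$, \eqref{modulus} gives $\ip{Ax}{x-\tilde z}\ge-\tau$. Strong monotonicity gives
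\[
\ip{Mx}{x-\tilde z}\ge h_1(x)-2\phi+\frac{\mu}{2|I|}\sum_{k\in I}\|x-z_k\|^2\ge8\tau-2\phi .
\]
Next, $\ip{\nu}{x-\tilde z}\ge0$. Finally, strong monotonicity between $\tilde z$ and each $z_k$ gives $h_1(\tilde z)\le2\phi$, whence $\ip{\nabla h_1(x)}{x-\tilde z}\ge-2\phi$. Adding up, $4\tau\ge7\tau-2\phi(1+t)$. This is impossible, since $2\phi(1+t)\le2^{10}\tau^2\mu^{-5}<\tau$.
\end{proof}

\subsection{Adaptive choice of the weight}
We now analyze Step 3 of SFB. The projection is nonexpansive, so $\|x_{k+1}-x_k\|\le\gamma$ and
\begin{equation}\label{ratio}
\tfrac12\lambda_k\le\lambda_{k+1}\le\tfrac32\lambda_k .
\end{equation}
The key quantity is the weighted residual
\[
r_k=\dist\big(0,\lambda_ka(x_k)+Tx_k+\NC_X(x_k)\big).
\]
The weight update adds damping along $a(x_k)$, the one direction in which Lemma~\ref{lem:rank} allows monotonicity to fail. Strict contraction comes from $T$ when the weight is small, and from the curvature of $X$ when it is large.

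\begin{lemma}\label{lem:step}
For every $\lambda_0>0$ and $k\ge0$, we have $r_{k+1}\le(1-q)r_k$ and $|\lambda_{k+1}-\lambda_k|\le r_k/2$.
\end{lemma}
\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a superscript $+$. Let $a=a(x)$, $F=\lambda a+Tx$, $t=\gamma/(1+\lambda)$ and $\theta=\lambda/(1+\lambda)$. Thus $t\lambda=\gamma\theta$ and $t=\gamma(1-\theta)$. Define
\[
d=\frac{x-x^+}{t},\qquad \nu^+=d-F\in\NC_X(x^+),\qquad \zeta=2\beta t\|\nu^+\| .
\]
Since $t\|\nu^+\|=d_X(x-tF)\le\gamma$, we have $\zeta\le1$. If $d=0$, then $r^+=0$ and $\lambda^+=\lambda$. Suppose that $d\ne0$ and put $\xi=|\ip{a}{d}|/\|d\|\in[0,1]$.

For every $\nu\in\NC_X(x)$, Lemma~\ref{lem:cut}.ii) gives $\ip{\nu^+-\nu}{x^+-x}\ge\beta\|\nu^+\|t^2\|d\|^2$, that is, $\ip{F+\nu}{d}\ge(1+\zeta/2)\|d\|^2$. Hence
\begin{equation}\label{rd}
r^2\ge(1+\zeta)\|d\|^2 .
\end{equation}
As $\lambda^+-\lambda=-\frac\theta2\ip{a}{d}$, the second claim follows.

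The component of $\lambda a=d-Tx-\nu^+$ orthogonal to $d$ has norm $\lambda\sqrt{1-\xi^2}\ge\lambda(1-\xi)$, and this norm is at most $1+\|\nu^+\|$. Therefore
\begin{equation}\label{zeta}
\zeta\ge2\beta\gamma\big(\theta(1-\xi)-(1-\theta)\big).
\end{equation}
Next, $r^+\le\|\lambda^+a(x^+)+Tx^++\nu^+\|=\|d+\Delta_1+\Delta_2\|$, where
\[
\Delta_1=-\tfrac\theta2\ip{a}{d}\,a,\qquad \Delta_2=\lambda^+\big(a(x^+)-a\big)+Tx^+-Tx .
\]
Lemma~\ref{lem:rank} applies with $v=-td$, because $\gamma\le4\mu$. Using it with \eqref{ratio} and the properties of $T$, we obtain
\begin{align*}
2\ip{d}{\Delta_1}+2\|\Delta_1\|^2&\le-\tfrac12\theta\xi^2\|d\|^2,\\
2\ip{d}{\Delta_2}&\le2t(3\lambda\kappa\xi-2\beta)\|d\|^2=\big(6\kappa\gamma\theta\xi-4\beta\gamma(1-\theta)\big)\|d\|^2,\\
2\|\Delta_2\|^2&\le2\big(\tfrac32\lambda\kappa+1\big)^2t^2\|d\|^2\le\tfrac92\kappa^2\gamma^2\|d\|^2 .
\end{align*}
We add these bounds and subtract \eqref{zeta}. Since $\beta\le\kappa$,
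\[
\frac{(r^+)^2}{\|d\|^2}-\zeta\le1-2\beta\gamma+\theta\Big(8\kappa\gamma\xi-\frac{\xi^2}{2}\Big)+\frac92\kappa^2\gamma^2\le1-2\beta\gamma+40\kappa^2\gamma^2=1-\beta\gamma .
\]
By \eqref{rd} and $\zeta\le1$, we conclude that $(r^+)^2\le(1-\beta\gamma/2)r^2\le(1-q)^2r^2$.
\end{proof}

\subsection{Convergence results}
The next lemma bounds the sensitivity of $\varphi$ only by an exponential in $N$. This is enough, because bisection pays the logarithm of a Lipschitz constant.

\begin{lemma}\label{lem:shoot}
The following hold:
\begin{enumerate}[i)]
\item $Kr_N\le\tau/2$ for every $s\le s_+$;
\item $\varphi(s_-)<0<\varphi(s_+)$;
\item $\varphi$ is Lipschitz with constant $2\cdot5^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) By the choice of $x_0$, $r_0\le\lambda_0q/2+1\le2$. Lemma~\ref{lem:step} gives $r_k\le2(1-q)^k$, and the claim follows from the value of $N$.

ii) For $s=s_-$, \eqref{ratio} gives $K\lambda_N\le(3/4)^N\alpha<\|Ax_N\|$. For $s=s_+$, Lemma~\ref{lem:step} gives $\lambda_N\ge2/q-\sum_{k\ge0}(1-q)^k=1/q$, so $K\lambda_N>1\ge\|Ax_N\|$.

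iii) Consider two runs, started from $s$ and $s'$, and let
\[
e_k=\max\big\{\|x_k-x_k'\|,\ \gamma|\log\lambda_k-\log\lambda_k'|\big\}.
\]
Step 3.(a) reads $x_{k+1}=\proj_X\big(x_k-\gamma(\theta_ka(x_k)+(1-\theta_k)Tx_k)\big)$, where $\theta_k=\lambda_k/(1+\lambda_k)$ is a $\frac14$-Lipschitz function of $\log\lambda_k$. Hence $\|x_{k+1}-x_{k+1}'\|\le(1+\gamma\kappa+\frac12)e_k\le2e_k$. The scalar products in Step 3.(b) then differ by at most $(\gamma\kappa+3)e_k\le4e_k$. As $\log(1+\cdot)$ is $2$-Lipschitz on $[-\frac12,\frac12]$, we get $e_{k+1}\le5e_k$. Thus $e_N\le5^N\gamma|s-s'|$. Finally, $\log\|A\cdot\|$ is $\kappa$-Lipschitz on $X$, so $|\varphi(s)-\varphi(s')|\le(\gamma^{-1}+\kappa)e_N\le2\cdot5^N|s-s'|$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass} holds, let $\omega$ be a modulus of $A$, and let $\epsilon\in\,]0,\rho]$. With $\alpha$ given by \eqref{param}, SFB returns an $\epsilon$-solution of \eqref{prob} after
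\begin{equation}\label{bound}
\OO\big(\epsilon^{-8}\alpha^{-6}\log^2(2/\epsilon)\big)
\end{equation}
calls, where the hidden constant is absolute. Moreover:
\begin{enumerate}[i)]
\item if $\omega(t)=ct^r$ with $r$ fixed, the number of calls is polynomial in $1/\epsilon$ and $1/c$;
\item if $\|Ax\|\ge\alpha_0>0$ on $U$, one may take $X=X_0$ and $\alpha=\alpha_0$, and \eqref{bound} remains valid.
\end{enumerate}
\end{theorem}
\begin{proof}
Step 1 uses $\OO(N_0)=\OO(\epsilon^{-2}\alpha^{-2})$ calls, since $\alpha\le\phi$.

Step 2 is a pseudo-monotone variational inequality, for which we recall the argument of \cite{CNP,Tse}. From $w_0\in X$, iterate
\begin{equation}\label{fbf}
p_k=\proj_X\Big(w_k-\frac{a(w_k)}{2\kappa}\Big),\quad
u_k=2\kappa(w_k-p_k)+a(p_k)-a(w_k),\quad
w_{k+1}=\proj_X\Big(w_k-\frac{u_k}{2\kappa}\Big).
\end{equation}
Then $u_k\in a(p_k)+\NC_X(p_k)$ and $\|u_k\|\le3\kappa\|w_k-p_k\|$. Let $\hat x$ be a zero of $a+\NC_X$. Pseudo-monotonicity gives $\ip{u_k}{p_k-\hat x}\ge0$, so
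\[
\|w_{k+1}-\hat x\|^2-\|w_k-\hat x\|^2\le\Big\|w_k-p_k-\frac{u_k}{2\kappa}\Big\|^2-\|w_k-p_k\|^2\le-\frac34\|w_k-p_k\|^2 .
\]
Hence $\|u_k\|\le q/2$ for some $k=\OO(\kappa^2q^{-2})$, and we set $x_0=p_k$. Since $q^{-1}=\OO(\epsilon^{-4}\alpha^{-2})$, this cost is within \eqref{bound}.

In Step 4, both $s_+-s_-$ and $\log(1/\tau)$ are $\OO(N)$. By Lemma~\ref{lem:shoot}, bisection stops after $\OO(N)$ evaluations of $\varphi$. This makes $\OO(N^2)$ calls, which is again within \eqref{bound}. At termination, $\big|K\lambda_N-\|Ax_N\|\big|\le e^{\tau/4}-1\le\tau/2$, and therefore
\[
\dist\big(0,Ax_N+Mx_N+\NC_X(x_N)\big)\le Kr_N+\tau/2\le\tau .
\]
By Lemma~\ref{lem:cut}.iii), the output is an $\epsilon$-solution.

Statement i) follows from \eqref{param}. For ii), note that $X=X_0$ has all the properties listed in Lemma~\ref{lem:cut}, and that $\omega$ is used nowhere else.
\end{proof}

\section{Lower bounds}
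We now show that neither of the two monotonicity hypotheses can be relaxed to the next weaker notion. In this section $m\ge200$ is an integer, $n=2^m-1$, $\Lambda=m^3$, and $\clip$ is the projection of $\RR$ onto $[0,1]$.

\subsection{A pseudo-monotone operator with exponentially many levels}
Fix a prime $\ell\in[2m^2,4m^2]$. For $0\le i\le n$, let $i_1,\dots,i_m$ be the binary digits of $i$, most significant first. Let $e_{i,l}\in\RR^{\ell^2}$ be the normalized indicator vector of the graph of the polynomial over $\mathbb F_\ell$ with coefficients $i_1,\dots,i_{l-1}$. Distinct polynomials of degree less than $m$ agree at fewer than $m$ points. Hence $\ip{e_{i,l}}{e_{j,l}}$ equals $1$ if $i$ and $j$ share their first $l-1$ digits, and lies in $[0,\frac1{2m}]$ otherwise.

Let $b_0,\dots,b_n\in\RR^{d'}$ be vectors of norm at most $1$, called \emph{tags}, to be chosen later. Set $V=\RR\times\RR^{d'}\times(\RR^{\ell^2})^m$ and $E=V\times V$. The map $S(u,v)=(-v,u)$ is a skew isometry of $E$ with $S^2=-\mathrm{Id}$. Define
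\[
p_i=\frac1{\sqrt3}\bigg(\Big(1,\,b_i,\,\frac{((1-i_l)e_{i,l})_{l\le m}}{\sqrt m}\Big),\ \Big(0,\,0,\,\frac{(i_le_{i,l})_{l\le m}}{\sqrt m}\Big)\bigg)\in E .
\]
Then $\|p_i\|\le1$. For $i>j$, isolating the first digit where $i$ and $j$ differ gives
\[
\ip{p_i}{Sp_j}=\frac1{3m}\sum_{l=1}^m(i_l-j_l)\ip{e_{i,l}}{e_{j,l}}\ge\frac1{6m}.
\]
Let $p\colon[0,+\infty[\,\to E$ interpolate the values $p(i)=p_i$ linearly, with $p(s)=p_n$ for $s\ge n$. It is $2$-Lipschitz. By bilinearity and skew-symmetry,
\begin{equation}\label{order}
\ip{p(s)}{Sp(s')}\ge0\ \text{ if } s'\le s,\qquad \ip{p(s)}{Sp(s')}\ge\frac1{6m}\ \text{ if } s'+2\le s\le n .
\end{equation}
For $x\in E$, let $w_x(s)=\exp(\ip{p(s)}{x}-4)$ and $Z_t(x)=\int_0^tw_x(s)\,ds$. Define the \emph{level} $t(x)>0$ by $Z_{t(x)}(x)=1$, and set
\[
Px=\int_0^{t(x)}w_x(s)p(s)\,ds,\qquad W(x)=w_x(t(x)).
\]

\begin{lemma}\label{lem:P}
The operator $P$ is pseudo-monotone and $2$-Lipschitz on $E$, and $\frac12\le\|Px\|\le1$. The level is continuously differentiable, with $\nabla t(x)=-Px/W(x)$.
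\end{lemma}
\begin{proof}
The vector $Px$ is an average of the $p(s)$, whose first coordinate is $1/\sqrt3$. This gives the norm bounds. The implicit function theorem gives $\nabla t$, and then
\[
P'(x)h=\int_0^{t(x)}w_x(s)\ip{p(s)}{h}p(s)\,ds-\ip{Px}{h}\,p(t(x))
\]
has norm at most $2\|h\|$. For fixed $t$, the function $Z_t$ is convex, and $\nabla Z_t(x)=Px$ when $t=t(x)$. If $\ip{Px}{y-x}\ge0$, then $Z_{t(x)}(y)\ge1$, so $t(y)\le t(x)$. Hence $1\ge Z_{t(y)}(x)\ge1+\ip{Py}{x-y}$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\lambda\in[0,\Lambda]$ and $x\in E$ satisfy $\|\lambda Px+Sx\|\le1$, and write $t=t(x)$. Then:
\begin{enumerate}[i)]
\item $W(x)\ge e^{-5}$ and, if $t\ge1$, $\int_{t-1}^tw_x\ge W(x)/(e(2\Lambda+2))$;
\item if $\lambda\le1$, then $t\le e^6$;
\item if $\lambda=\Lambda$, then $t>n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis says that $\|x-\lambda SPx\|\le1$. Hence $\|x\|\le\lambda+1$, $\ip{Px}{x}\le1$, and
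\begin{equation}\label{logW}
\log W(x)\ge\lambda\int_0^t\ip{p(t)}{Sp(s)}\,w_x(s)\,ds-5 .
\end{equation}
Statement i) follows from \eqref{order}, \eqref{logW} and the fact that $\log w_x$ is $(2\Lambda+2)$-Lipschitz. In case ii), $\|x\|\le2$, so $w_x\ge e^{-6}$.

For iii), suppose that $t\le n$. Let $\sigma$ be the integral of $w_x$ over $[0,t]\setminus[t-2,t]$. Jensen's inequality on this set and on its complement in $[0,t]$ gives
\[
-3\ge\ip{Px}{x}-4=\int_0^tw_x\log w_x\ge\sigma\log\frac\sigma n+(1-\sigma)\log\frac{1-\sigma}{2}\ge-\sigma m-2\log2 .
\]
Thus $\sigma\ge1/m$ and $t>2$. By \eqref{order} and \eqref{logW}, $\log W(x)\ge m/6-5$. But i) implies $W(x)\le e(2m^3+2)$. These two bounds are incompatible for $m\ge200$.
\end{proof}

Let $D_E\subset E$ be the ball of radius $\Lambda+2$ centered at $0$. The operator $C_E=S+\NC_{D_E}$ is maximally monotone. Since $\|Sx+\sigma x\|\ge\|x\|$ for all $\sigma\in\RR$, no boundary point of $D_E$ satisfies the premise below. Hence, for $\lambda\in[0,\Lambda]$ and $\delta\le1$,
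\begin{equation}\label{interior}
\dist(0,\lambda Px+C_Ex)\le\delta\quad\Longrightarrow\quad\|\lambda Px+Sx\|\le\delta .
\end{equation}

\subsection{Two pseudo-monotone operators}
\begin{theorem}\label{th:two}
There is a constant $c>0$ with the following property. For every large $m$, set $\epsilon=cm^{-9}$. There exist a space $\HH$ of dimension $\OO(m^5)$, a set $D$, and an operator $C$, equal to a linear skew map plus $\NC_D$, satisfying Assumption~\ref{ass}.i). Consider the pairs $(A,B)$ of pseudo-monotone operators that satisfy Assumption~\ref{ass}.ii) with $\rho=1$ and have norm at least $\epsilon$ on $U$. Every deterministic algorithm that finds an $\epsilon$-solution for all these pairs makes at least $c\,2^m$ calls in the worst case.
\end{theorem}

If $B$ is monotone instead, Theorem~\ref{th:main}.ii) gives a bound polynomial in $m$ for the same $A$, $C$ and $\epsilon$.

\begin{proof}
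We reduce from the planar fixed point problem stated in the Appendix. Take all tags equal to zero, with $d'=1$. Let $f\colon[0,1]^2\to[0,1]^2$ be $L_0$-Lipschitz and let $\Pi=\proj_{[0,1]^2}$. For $t_1,t_2\ge0$ and $i\in\{1,2\}$, put
\[
z=\Big(\frac{3t_1}{n}-1,\frac{3t_2}{n}-1\Big),\qquad \Phi_i(t_1,t_2)=\clip\Big(\frac12+n\big(f_i(\Pi z)-z_i\big)\Big).
\]
The function $\Phi_i$ is $3(L_0+1)$-Lipschitz. It equals $1$ if $t_i\le e^6$, and $0$ if $t_i>n$. Let $\chi=\min\{1,e^5W\}$. For $x=(x_1,x_2)\in\HH=E\times E$, define
\begin{gather*}
\lambda_i(x)=1+(\Lambda-1)\,\chi(x_1)\chi(x_2)\,\Phi_i\big(t(x_1),t(x_2)\big)\in[1,\Lambda],\\
Ax=(\lambda_1(x)Px_1,0),\qquad Bx=(0,\lambda_2(x)Px_2),\qquad Cx=C_Ex_1\times C_Ex_2 .
\end{gather*}
By Lemma~\ref{lem:P}, $A$ and $B$ are pseudo-monotone, with norms in $[\frac12,\Lambda]$. A call requires at most one evaluation of $f$.

We next bound the Lipschitz constants. All functions involved are locally Lipschitz. By Lemma~\ref{lem:P}, $\chi\|\nabla t\|\le e^5$ and, for almost every $y\in E$,
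\[
\nabla W(y)=W(y)\,p(t(y))-\ip{p'(t(y))}{y}\,Py .
\]
Hence $\|\nabla\chi(y)\|\le1+2e^5\|y\|$ almost everywhere. With $R=2\Lambda$, it follows that $\lambda_i$, $A$ and $B$ are $L$-Lipschitz on $2R\,\BB$ for some $L=\OO(\Lambda^2)$. As $\dom C\subset R\,\BB$ and $LR=\OO(m^9)$, normalization gives an instance of the stated class. Its $\epsilon$-solutions correspond to $1$-solutions of the instance above.

Let $x$ be a $1$-solution. By \eqref{interior}, Lemma~\ref{lem:level} applies to both pairs $(\lambda_i(x),x_i)$. In particular, $\chi(x_1)=\chi(x_2)=1$. If $\Phi_i=0$, then $\lambda_i(x)=1$, so $t(x_i)\le e^6$ and $\Phi_i=1$, which is absurd. If $\Phi_i=1$, then $\lambda_i(x)=\Lambda$, so $t(x_i)>n$ and $\Phi_i=0$, which is also absurd. Thus $0<\Phi_i<1$ for $i=1,2$. The point $z$ associated with $(t(x_1),t(x_2))$ therefore satisfies
\[
\|f(\Pi z)-\Pi z\|_\infty\le\|f(\Pi z)-z\|_\infty\le\frac1{2n}.
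\]
By the Appendix, finding such a point takes at least $2c_0n$ evaluations of $f$ in the worst case.
\end{proof}

\subsection{One quasi-monotone operator}
A quasi-monotone operator need not have a modulus, and this loss is enough to make the problem hard.

\begin{theorem}\label{th:quasi}
There is a constant $c>0$ with the following property. For every large $m$, set $\epsilon=cm^{-15}$, $\rho=1$ and $B=0$. There exist a space $\HH$ of dimension $\OO(2^m)$, a ball $D$, and an operator $C$, equal to a linear skew map plus $\NC_D$, satisfying Assumption~\ref{ass}.i), such that:
\begin{enumerate}[i)]
\item every deterministic algorithm that finds an $\epsilon$-solution for all quasi-monotone $A$ satisfying Assumption~\ref{ass}.ii) makes at least $2^{m-2}$ calls in the worst case;
\item for every $\delta>0$, the same holds for pseudo-monotone $A$, if evaluations of $A$ may have errors of norm at most $\delta$.
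\end{enumerate}
\end{theorem}
\begin{proof}
i) Take orthonormal tags, with $d'=2^{m+1}$. Let $\HH=E$, $C=C_E$, $\epsilon_0=10^{-4}/\Lambda$, and
\[
\psi(x)=\min_{0\le\lambda\le\Lambda}\|\lambda Px+Sx\|,\qquad Ax=\Lambda\clip\big(2-\psi(x)/\epsilon_0\big)\,Px .
\]
Then $A$ is quasi-monotone. It is $\OO(\Lambda^3)$-Lipschitz, because $\psi$ is $(2\Lambda+1)$-Lipschitz. After normalization, accuracy $\epsilon_0/2$ becomes accuracy of order $\Lambda^{-5}=m^{-15}$. By \eqref{interior}, an $\epsilon_0$-solution $x$ satisfies $\psi(x)\le\epsilon_0$. Hence $Ax=\Lambda Px$, and $t(x)>n$ by Lemma~\ref{lem:level}.iii).

Let $\hat b_j=((0,b_j,0),0)\in E$. Call $x$ \emph{$k$-blind} if it is orthogonal to $\hat b_j$ and $S\hat b_j$ for all $j>k$. For an integer $k$ with $e^6\le k\le n-2$, we claim that
\begin{equation}\label{blind}
x\text{ is $k$-blind and }\psi(x)<2\epsilon_0\quad\Longrightarrow\quad t(x)\le k+2 .
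\end{equation}
Suppose instead that $t=t(x)>k+2$, and let $\lambda$ attain $\psi(x)$. By Lemma~\ref{lem:level}.ii), $\lambda>1$. On $[t-1,t]$, the curve $p$ lies in the convex hull of at most three vectors $p_j$, all with $j>k$. Moreover, $\ip{p(s)}{\hat b_j}\ge0$ for all $s$. By Lemma~\ref{lem:level}.i), one of these indices satisfies
\[
\psi(x)\ge\ip{\lambda Px+Sx}{\hat b_j}=\lambda\ip{Px}{\hat b_j}\ge\frac{e^{-6}}{3\sqrt3\,(2\Lambda+2)}>2\epsilon_0 ,
\]
a contradiction. This proves \eqref{blind}.

For a $k$-blind point $x$, the quantities $w_x$, $t(x)$ and $\psi(x)$ are the same for all choices of $(b_j)_{j>k}$ that preserve orthonormality and blindness. By \eqref{blind}, either $Ax=0$ or $t(x)\le k+2$. In both cases, $Ax$ is determined by $b_0,\dots,b_{k+2}$.

We now choose the tags while the algorithm runs, treating its output as a last query. Let $k_l=402+2l$, so that $k_1>e^6$. Before the $l$-th query, $b_0,\dots,b_{k_l}$ are fixed. When the query arrives, we choose the next two tags orthogonal to the earlier tags and to both $\RR^{d'}$-blocks of all queries made so far. At the end, the remaining tags are chosen in the same way. If there are at most $2^{m-2}$ queries, the dimension $d'$ permits these choices and $k_l\le n-2$ throughout. The $l$-th query is then $k_l$-blind, and all answers agree with the final operator. By \eqref{blind}, the output is not an $\epsilon_0$-solution.

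ii) For $0<\delta'\le\epsilon_0/2$, the operator $A+\delta'P$ is a positive multiple of $P$, hence pseudo-monotone. Its $\epsilon_0/2$-solutions are $\epsilon_0$-solutions for $A$. Answering queries with the values of $A$ makes an error of at most $\delta'$, which can be taken arbitrarily small.
\end{proof}

\section{Conclusion}
The sum of one pseudo-monotone operator and a maximally monotone operator may satisfy no Minty condition, yet an approximate zero can be found with a dimension-free number of calls. This number is polynomial in $1/\epsilon$ for moduli of power type. One pseudo-monotone term leaves one scalar unknown, which bisection can find. Two such terms can encode a planar fixed point problem at exponentially fine resolution.

Two questions remain. First, our degree is large: for $\omega(t)=ct^r$, the exponent of $1/\epsilon$ in \eqref{bound} is $8+84r^2$, and the bisection may use $\OO(N)$ digits. We have not tried to optimize it. Second, Theorem~\ref{th:quasi} rules out a dimension-free polynomial bound independent of the modulus when evaluations are inexact. We do not know whether such a bound holds for pseudo-monotone operators evaluated exactly.

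\section*{Appendix}
\noindent\textbf{Planar fixed points} (Hirsch, Papadimitriou and Vavasis \cite{HPV}; see also \cite{CD} and \cite[Section 2.2]{HLS}). There are absolute constants $L_0,c_0>0$ such that the following holds for all sufficiently small $\delta>0$. Suppose that a deterministic algorithm, given evaluation access to an arbitrary $L_0$-Lipschitz map $f\colon[0,1]^2\to[0,1]^2$, returns $z\in[0,1]^2$ with $\|f(z)-z\|_\infty\le\delta$. Then it makes at least $c_0/\delta$ evaluations in the worst case.

\end{document}
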